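# Determining the Numbers of Factors in a Two-Way Factor Model from a Fixed Number of Matrices: The Exact Sample Size under Arbitrary Row and Column Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations of a $p\times q$ matrix-variate time series with $r$ row factors and $c$ column factors. The row and column covariance matrices of the noise are unknown and arbitrary, and the factors need not be serially correlated. We show that $(r,c)$ can be determined with $n$ fixed, and we find the exact number of observations required. Let $p/q\to\gamma$. For almost every realization of the factors, consistent determination at the optimal order of signal strength is possible if and only if
$$n>\max\{\gamma+c/r,\ \gamma^{-1}+r/c\}.$$
Thus three square matrices suffice whenever $r=c$. Strictly below the threshold, no signal strength is enough. We also obtain the threshold for every individual realization of the factors. A single two-step estimator attains all these thresholds and asymptotically never overestimates.

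## 1 Introduction

Factor models give a low-dimensional description of large panels of time series, and their use begins with choosing the number of factors. For vector series, see Bai and Ng (2002), Lam and Yao (2012) and Ahn and Horenstein (2013). Wang, Liu and Chen (2019) introduced the two-way model for matrix-variate series, in which a number of row factors and a number of column factors must both be chosen.

Existing methods separate factors from noise in one of two ways. Covariance methods restrict the cross-sectional correlation of the noise (Yu et al., 2022; Chen and Fan, 2023; Chen and Lam, 2024). Autocovariance methods use the whiteness of the noise (Wang, Liu and Chen, 2019; Han, Chen and Zhang, 2022; Gao and Tsay, 2023). They need serially correlated factors and, when the noise is strongly cross-correlated, a long series.

Xia (2025) states this dichotomy explicitly and treats autocovariances as the only option under strongly correlated noise. That paper also observes that the row and column problems interact. In its simulations, which use noise of the form $\Sigma_1^{1/2}Z_t\Sigma_2^{1/2}$, accuracy hardly depends on $n$. This raises a basic question: if nothing is known about $\Sigma_1$ and $\Sigma_2$, what is needed to determine $(r,c)$?

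We show that neither weak correlation nor factor dynamics is needed. For almost every realization of the factors, the requirement is
$$n>\max\{\gamma+c/r,\ \gamma^{-1}+r/c\},\qquad \gamma=\lim p/q. \tag{1.1}$$
Under (1.1), the signal strength required has the same order as when $\Sigma_1$ and $\Sigma_2$ are known. Under the reverse strict inequality, arbitrarily strong factors can be missed.

A count of equations explains (1.1). Applying $r$ row filters to the data gives $nr$ vectors of length $q$. The signal occupies $c$ linear combinations of them, which leaves $(nr-c)q$ values of pure noise. The filters have $rp$ free coefficients, so these values reveal the noise level only if $(nr-c)q>rp$. The difficulty is to exploit this when the noise scale of every row and column combination is unknown and the data contain an arbitrarily large signal.

The closest work outside factor analysis concerns the matrix normal model without factors. Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021) study the sample size at which its maximum likelihood estimator exists. Franks et al. (2021) bound the error of that estimator when $n$ exceeds the aspect ratio by logarithmic factors. Sung and Hoff (2025) test separability after whitening by it, with asymptotics for $n\asymp pq$. For rank estimation from one matrix, Landa et al. (2022, 2026) rescale independent heteroscedastic noise, and Donoho, Gavish and Romanov (2023) allow correlated noise without spectral outliers. To our knowledge, no earlier result determines $(r,c)$ for fixed $n$ and unrestricted $\Sigma_1,\Sigma_2$.

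We borrow three ideas. The first is alternating normalization (Dutilleul, 1999; Gurvits, 2004). The second is the link between such scaling and dimensions of subspaces (Schofield, 1992; King, 1994; Gurvits, 2004). The third is the second-moment analysis of negatively spiked covariances (Perry et al., 2018).

Section 2 gives the model. Section 3 constructs the estimator and states the theorems. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_{\min}$ for the smallest singular value, and $P_J$ for the orthogonal projection onto $J$. The upper-left $a\times b$ block of $Y$ is $Y[a,b]$. We identify $\mathbb R^a$ with the span of the first $a$ coordinate vectors and pad matrices with zeros when needed. As in Xia (2025), $\mathrm{trs}_j(M)$ is the sum of the $j\times j$ diagonal blocks of $M$. If the columns of $N$ are a basis of $J$, we put
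$$M^{[J]}=N(N^\top MN)^{-1}N^\top .$$
This does not depend on the basis.

## 2 Methodology

### 2.1 Two-way Factor Models

We observe
$$Y_t=RF_tC^\top+E_t,\qquad t=1,\dots,n, \tag{2.1}$$
where $R$ is $p\times r$, $C$ is $q\times c$ and $F_t$ is $r\times c$. The case $r=c=0$ is pure noise. We call $F=(F_1,\dots,F_n)$ the *factor path* and treat it as an unknown parameter. Random factors independent of the noise are handled by conditioning on them.

### 2.2 Regularity Conditions

**Assumption 2.1.**

- (C1) The sample size $n$ is fixed, $p,q\to\infty$ and $p/q\to\gamma\in(0,\infty)$. Also $r,c\le k$ for a known fixed integer $k\ge1$.
- (C2) $R$ and $C$ have full column rank, and $\sum_tF_tF_t^\top$ and $\sum_tF_t^\top F_t$ are nonsingular.
- (C3) $E_t=\Sigma_1^{1/2}(Z_t+\Delta_t)\Sigma_2^{1/2}$, where $\Sigma_1,\Sigma_2$ are arbitrary positive definite matrices. The entries of $Z_1,\dots,Z_n$ are independent $N(0,1)$ variables. The array $\Delta$ is independent of $Z$, and $P(\max_t\|\Delta_t\|\le\kappa\sqrt p)\to1$ for a constant $\kappa$.

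Condition (C2) says only that no factor is redundant. The term $\Delta$ allows serial correlation, nonseparability and non-Gaussian components. For example, (C3) covers every centered Gaussian noise whose full covariance lies between two constant multiples of $I_n\otimes\Sigma_2\otimes\Sigma_1$.

Some structure of this kind is unavoidable, because an unrestricted noise covariance absorbs i.i.d. Gaussian factors. Our conditions and those of Xia (2025) are not nested.

We measure the strength of the factors relative to the noise by
$$\lambda=\sigma_{\min}(\Sigma_1^{-1/2}R)\,\sigma_{\min}(\Sigma_2^{-1/2}C).$$
For a subspace $V\subset\mathbb R^c$, let $F(V)=F_1V+\dots+F_nV$. Write $F^\top=(F_1^\top,\dots,F_n^\top)$. For $r,c\ge1$ define
$$\nu(F)=\max_{V\ne\{0\}}\frac{\dim V}{\dim F(V)},\qquad n^*(F)=\max\{\gamma+\nu(F),\ \gamma^{-1}+\nu(F^\top)\}. \tag{2.2}$$
Thus $\nu(F)$ is the largest number of column factors carried per row factor by any part of the path. It satisfies $c/r\le\nu(F)\le c$.

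An estimator is *conservative* if $P(\hat r\le r,\ \hat c\le c)\to1$ along every sequence of models satisfying Assumption 2.1.

## 3 A Two-Step Procedure for the Numbers of Factors

For the construction, assume $n\ge3$ and $n>\max(\gamma,\gamma^{-1})$. Both follow from $n>n^*(F)$, since $\nu(F)\nu(F^\top)\ge1$. Transposing the data if necessary, take $q\le p$.

### 3.1 A Pilot Transformation

Let $m=\lfloor q/10\rfloor$, $a=4m$ and $b=8m$. Start from $\tilde Y_t=Y_t[a,b]$ for $t=1,2,3$. Alternately multiply these matrices on the left by $(b^{-1}\sum_t\tilde Y_t\tilde Y_t^\top)^{-1/2}$ and on the right by $(a^{-1}\sum_t\tilde Y_t^\top\tilde Y_t)^{-1/2}$. Stop when $\tilde Y_t=AY_t[a,b]B^\top$ satisfies
$$\sum_{t\le3}\tilde Y_t\tilde Y_t^\top=bI_a,\qquad \sum_{t\le3}\tilde Y_t^\top\tilde Y_t\preceq(a+1)I_b. \tag{3.1}$$

Up to a scalar, $Q=(B^\top B)^{-1}$ matches the column noise covariance within a constant factor in most directions. We remove the exceptional directions using rows and columns that have not yet been touched. Put
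$$\Phi(D)=p^{-1}\sum_{t\le3}Y_tDY_t^\top,\qquad \Psi(H)=p^{-1}\sum_{t\le3}Y_t^\top HY_t,$$
$$J_1=\ker Y_1[5m,8m],\qquad J_2=\ker Y_1[10m,9m]^\top .$$
Then compute successively
$$\begin{gathered}
D_0=Q^{[J_1]},\quad H_0=\Phi(D_0)^{[J_2]},\quad D_1=\Psi(H_0)^{[\mathbb R^m]},\quad H_1=\Phi(D_1)^{[\mathbb R^{2m}]},\\
D_2=\Psi(H_1)^{[\mathbb R^{4m}]},\quad H_2=\Phi(D_2)^{[\mathbb R^{8m}]},\quad D_3=\Psi(H_2)^{-1}.
\end{gathered} \tag{3.2}$$
The column weight $D_3$ standardizes the noise away from the loading space. It may also suppress the factors, and the second step corrects this.

### 3.2 Trimmed Weights and the Estimators

Fix $\theta_1>\gamma$ such that $(\gamma,\theta_1]$ contains no fraction with denominator at most $k$. Choose $\theta_2>\gamma^{-1}$ in the same way. Let $\mathcal P(\theta)$ be the set of orthogonal projections $\Pi$ on $\mathbb R^{nj}$, for $1\le j\le k$, such that
$$\mathrm{trs}_j(\Pi)\succeq\theta I_j .$$

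For a $p\times j$ matrix $U$, let $Y(U)$ be the $nj\times q$ matrix obtained by stacking $U^\top Y_1,\dots,U^\top Y_n$. For $\Pi\in\mathcal P(\theta_1)$, define the symmetric matrices $M_\Pi$ and $H_\Pi$ by
$$\mathrm{vec}(U)^\top M_\Pi\,\mathrm{vec}(U)=p^{-1}\|\Pi\,Y(U)D_3^{1/2}\|_F^2,\qquad H_\Pi=\mathrm{trs}_p(M_\Pi^{-1}). \tag{3.3}$$
A projection in $\mathcal P(\theta_1)$ can remove signal, but it keeps enough equations that no choice of $U$ removes the noise. Let $\hat H$ solve
$$\text{maximize } s\quad\text{subject to}\quad H\in\mathrm{conv}\{H_\Pi\},\quad H\succeq sH_\Pi\ \text{ for all }\Pi\in\mathcal P(\theta_1). \tag{3.4}$$
Define $\hat D$ in the same way, with $(Y_t^\top,\hat H,\theta_2)$ in place of $(Y_t,D_3,\theta_1)$.

**Algorithm 1.** The inputs are the data, the bound $k$ and a threshold $\tau$.

1. Compute $D_3$ from (3.1) and (3.2).
2. Compute $\hat H$, $\hat D$ and $T_t=\hat H^{1/2}Y_t\hat D^{1/2}$. Let $\hat r$ and $\hat c$ be the numbers of eigenvalues exceeding $\tau p$ of $\sum_tT_tT_t^\top$ and $\sum_tT_t^\top T_t$, respectively.

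If a required inverse does not exist, return $(0,0)$.

### 3.3 Asymptotic Properties

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $n\ge3$ and $n>\max(\gamma,\gamma^{-1})$. There is a constant $\tau_0$, not depending on $R,C,F,\Sigma_1,\Sigma_2$, such that Algorithm 1 with any $\tau=\tau_p\ge\tau_0$ has the following properties.*

*(a) It is conservative.*

*(b) For every path $F$ with $n>n^*(F)$, there is a constant $K_F$ such that $P(\hat r=r,\ \hat c=c)\to1$ whenever $\lambda^2\ge K_F\tau p$.*

Call $F$ *balanced* if there are invertible matrices $A_0,B_0$ such that $G_t=A_0F_tB_0$ satisfies
$$\sum_tG_t^\top G_t=I_c,\qquad \sum_tG_tG_t^\top=(c/r)I_r. \tag{3.5}$$

**Theorem 3.2.** *Fix any $n\ge1$, a path $F$ satisfying (C2) with $1\le r,c\le k$, and any conservative estimator. In each case below there is a sequence of models with path $F$, $\Delta=0$ and $\lambda\ge\Lambda_p$, along which*
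$$P(\hat r<r,\ \hat c<c)\to1 .$$

*(a) $n<n^*(F)$, and $\Lambda_p$ is any sequence, however fast it grows.*

*(b) $n=n^*(F)$, $F$ is balanced, and $\Lambda_p=K\sqrt p$ for any constant $K$.*

*(c) $n$ is arbitrary, and $\Lambda_p=\epsilon\sqrt p$ for a sufficiently small constant $\epsilon>0$.*

So $n^*(F)$ is the sample size threshold for each path, and $\sqrt p$ is the optimal order of strength. For typical paths, the boundary case is settled as well.

**Corollary 3.1.** *Fix $1\le r,c\le k$. For Lebesgue-almost every path $F$ satisfying (C2), the following are equivalent.*

*(i) There are a conservative estimator and a constant $K$ such that $P(\hat r=r,\hat c=c)\to1$ along all sequences of models with path $F$ and $\lambda\ge K\sqrt p$.*

*(ii) $n>\max\{\gamma+c/r,\ \gamma^{-1}+r/c\}$.*

With a few more observations, the constants no longer depend on the path. Put $S_t=\Sigma_1^{-1/2}RF_tC^\top\Sigma_2^{-1/2}$.

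**Theorem 3.3.** *Suppose Assumption 2.1 holds, $r,c\ge1$, $n>\max\{\gamma+c,\gamma^{-1}+r\}$ and $\tau\ge\tau_0$. The path may vary with $p$. There is a constant $K$, not depending on $R,C,F,\Sigma_1,\Sigma_2$, such that with probability tending to one*
$$K^{-1}(\Sigma_2\otimes\Sigma_1)^{-1}\preceq\hat D\otimes\hat H\preceq K(\Sigma_2\otimes\Sigma_1)^{-1}.$$
*Moreover, $P(\hat r=r,\hat c=c)\to1$ if all nonzero eigenvalues of $\sum_tS_tS_t^\top$ and $\sum_tS_t^\top S_t$ exceed $K\tau p$.*

**Remark 3.1.** Taking $\tau=\log p$ avoids the need to know $\tau_0$. Suppose $F$ is random, independent of the noise, and has a density. Then (1.1) and $\lambda^2/(p\log p)\to\infty$ give consistency, by conditioning and dominated convergence. The order $\lambda^2\asymp p$ is already the detection limit for one factor when the noise covariance is known (Onatski, Moreira and Hallin, 2013; Perry et al., 2018).

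**Remark 3.2.** The proofs remain valid if each $\mathcal P(\theta_i)$ is replaced by a finite subset that is an $h$-net in spectral norm, where $h\sqrt n\max_t\|S_t\|\le\sqrt p$. If $\max_t\|S_t\|$ is bounded by a known power of $p$, then (3.4) becomes a semidefinite program of polynomial size. Lemma A.3 bounds the number of iterations needed for (3.1).

## 4 Examples

The table gives the smallest $n$ allowed by Corollary 3.1.

| $(r,c)$ | $p=q$ | $p=2q$ | $q=2p$ |
|---|---|---|---|
| $r=c$ | 3 | 4 | 4 |
| $(2,3)$ | 3 | 4 | 3 |
| $(1,4)$ | 6 | 7 | 5 |

The threshold depends on the shape of the factor matrix and not on its size. Special paths can need more observations. A block-diagonal path with blocks of sizes $1\times2$ and $2\times1$ has $r=c=3$ and $\nu(F)=2$. For $p=q$ its threshold is $n^*(F)=3$, compared with $2$ for a typical path.

The simulation design of Xia (2025) has $r=c=3$, Gaussian autoregressive factors and independent centered loadings. In its second case, $\Sigma_1$ and $\Sigma_2$ are equicorrelation matrices with correlation $0.1$. The noise covariance then has an eigenvalue of order $pq$, which violates the condition that paper gives for covariance methods. With its strength exponents $\delta$ and $\omega$, we have $\lambda^2\asymp p^{1-\delta}q^{1-\omega}$. Whenever $\delta+\omega<1$, Algorithm 1 is therefore consistent with three observations for $p=q$ and four for $q=2p$. This remains true if the autoregressive coefficients are zero.

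## 5 Conclusion

Under arbitrary row and column noise correlation, the sample size threshold for determining the numbers of factors is $n^*(F)$. Above it, ignorance of both covariance matrices costs only a constant factor in signal strength. Below it, no strength suffices.

The results are asymptotic. The constants in our proofs and the program (3.4) are large, and we report no numerical study. At $n=n^*(F)$, we have treated only balanced paths with strength of order $\sqrt p$. The remaining boundary cases are open, as is noise with no Gaussian component.

## Appendix: Lemmas and Proofs

### A.1 Preliminaries

In Sections A.1–A.3, $K$ is a constant that may change from line to line and depends only on $n,k,\gamma,\kappa,\theta_1,\theta_2$. We write "w.h.p." for "with probability tending to one", and we condition on $\Delta$.

Let $\Sigma_i=L_iL_i^\top$ with $L_i$ lower triangular, and put
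$$X_t=L_1^{-1}Y_tL_2^{-\top}=S_t+\xi_t,\qquad S_t=\tilde RF_t\tilde C^\top,\quad \tilde R=L_1^{-1}R,\quad \tilde C=L_2^{-1}C.$$
This differs from whitening by symmetric square roots only by orthogonal matrices. Hence the entries of $\xi$ are independent normal variables with unit variance, and w.h.p. $\max_t\|\xi_t\|\le K\sqrt p$. Let $\mathcal R$ and $\mathcal C$ be the column spaces of $\tilde R$ and $\tilde C$.

Replace $A$ by $AL_1[a,a]$ and $B$ by $BL_2[b,b]$. Replace each row weight $H$ by $L_1^\top HL_1$ and each column weight $D$ by $L_2^\top DL_2$. By triangularity, (3.1)–(3.4) then hold with $X$ in place of $Y$, and $(\hat r,\hat c)$ is unchanged. The matrices $A,B$ are functions of $X_t[a,b]$, $t\le3$.

Replacing $(A,B)$ by $(A/s,sB)$ multiplies column weights by $s^2$ and row weights by $s^{-2}$. This leaves $T_t$ and $\hat D\otimes\hat H$ unchanged. We may therefore assume that the $(b/2)$th singular value of $B$ is 1.

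Call a row weight $H$ *good on $J$* if
$$K^{-1}P_{J\cap\mathcal R^\perp}\preceq H\preceq KI.$$
Call it *good* if this holds with $J=\mathbb R^p$. For column weights, use $\mathcal C$ in place of $\mathcal R$.

We use three elementary facts. First, $y^\top M^{[J]}y=\max_{x\in J\setminus\{0\}}(x^\top y)^2/x^\top Mx$. Therefore
$$M\succeq K^{-1}I\text{ on }J\ \Rightarrow\ M^{[J]}\preceq KI;\qquad M\preceq KI\text{ on }J'\subset J\ \Rightarrow\ M^{[J]}\succeq K^{-1}P_{J'}. \tag{A.1}$$

Second, if $g\sim N(\mu,\Omega)$, then
$$\mathbb E\,e^{-\|g\|^2/2}\le\det(I+\Omega)^{-1/2},\quad\text{with equality when }\mu=0. \tag{A.2}$$
For $\Omega=I_d$, Markov's inequality applied to $g/\epsilon$ gives $P(\|g\|\le\epsilon\sqrt d)\le(\sqrt e\,\epsilon)^d$.

Third, let $\Pi$ be an orthogonal projection on $\mathbb R^{nj}$, let $N\succeq0$ be $j\times j$, and let $f$ be concave with $f(0)=0$. Then
$$\mathrm{tr}\,f\big(\Pi(I_n\otimes N)\Pi\big)\ge\mathrm{tr}\{\mathrm{trs}_j(\Pi)f(N)\}. \tag{A.3}$$
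To see this, take an orthonormal eigenbasis of $\Pi(I_n\otimes N)\Pi$ in the range of $\Pi$. Sum Jensen's inequality $f(e^\top(I_n\otimes N)e)\ge e^\top(I_n\otimes f(N))e$ over its elements $e$.

**Lemma A.1.** *Let $\Xi$ be $d_1\times d_2$ with $d_1\ge\max(1.2d_2,m/2)$. Suppose that, conditionally on some $\sigma$-field, its entries are independent normal variables with unit variance and arbitrary means. For each $K_1$ there is $\epsilon>0$ such that*
$$P\big(\|\Xi\|\le K_1\sqrt p,\ \sigma_{\min}(\Xi)\le\epsilon\sqrt p\big)\to0 .$$

*Proof.* On this event, some point $x$ of an $\epsilon$-net of the unit sphere satisfies $\|\Xi x\|\le(1+K_1)\epsilon\sqrt p$. By (A.2), the probability is at most $(3/\epsilon)^{d_2}(K_2\epsilon)^{d_1}\le(3K_2\epsilon^{1/6})^{d_1}$, where $K_2$ does not depend on $\epsilon$. ∎

The next lemma is a form of the scaling criterion of King (1994) and Gurvits (2004). We include a proof.

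**Lemma A.2.** *If $F$ satisfies (C2) and $\vartheta>\nu(F)$, there are invertible $A_0,B_0$ such that $G_t=A_0F_tB_0$ satisfies $\sum_tG_t^\top G_t=I_c$ and $\sum_tG_tG_t^\top\preceq\vartheta I_r$.*

*Proof.* Write $\nu=\nu(F)$ and $\mathcal F(P)=\sum_tF_t^\top PF_t$. Let $U\subset\mathbb R^r$ be a subspace. The kernel $V$ of $\mathcal F(P_{U^\perp})$ satisfies $F(V)\subset U$, so $\dim V\le\nu\dim U$. By compactness of the Grassmannians, there is $\epsilon>0$ such that, for every $U$, at most $\nu\dim U$ eigenvalues of $\mathcal F(P_{U^\perp})$ lie below $\epsilon$.

Let $0\prec P\preceq I$, and let $N_P(s)$ count its eigenvalues below $s$. Taking $U$ to be the span of the corresponding eigenvectors gives $N_{\mathcal F(P)}(\epsilon s)\le\nu N_P(s)$. Integrating against $ds/s$ over $(0,1)$ yields
$$\log\det\mathcal F(P)\ge c\log\epsilon+\nu\log\det P .$$
Hence $\log\det\mathcal F(P)-\vartheta\log\det P$ tends to infinity as $\det P\to0$. It therefore attains its minimum over $0\prec P\preceq I$.

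At a minimizer, put $A_0=P^{1/2}$ and $B_0=\mathcal F(P)^{-1/2}$, so that $\sum_tG_t^\top G_t=I_c$. For a unit vector $u$, the matrices $A_0(I-huu^\top)A_0$ are feasible for $0\le h<1$. The derivative of the objective at $h=0$ is $\vartheta-u^\top\sum_tG_tG_t^\top u$, and it must be nonnegative. ∎

### A.2 The Pilot Transformation

**Lemma A.3.** *(a) Almost surely, (3.1) is reached after $O(p^3\log(2\chi))$ iterations. Here $\chi$ is $\max_{t\le3}\|Y_t[a,b]\|$ divided by the smallest singular value of the square matrix that stacks $Y_1[a,b]$ and $Y_2[a,b]$.*

*(b) W.h.p., $Q$ has at most $m/4$ eigenvalues below $K^{-1}$ and at most $m/4$ above $K$.*

*Proof.* (a) Let $d$ be the absolute determinant of the matrix that stacks $\tilde Y_1$ and $\tilde Y_2$. From the first step onward, $\sum_t\|\tilde Y_t\|_F^2=ab$, so $d\le a^{b/2}$. After the first step, $d\ge\{b/(3\chi^2)\}^{b/2}$.

At each later step, the matrix whose inverse square root is applied has mean eigenvalue 1. Its determinant is thus at most 1, and $d$ does not decrease. If the second condition in (3.1) fails, this matrix has an eigenvalue above $1+1/a$ at the next column step. Its negative log-determinant is then at least $1/a-\log(1+1/a)\ge1/(4a^2)$. So $\log d$ increases by at least $1/(8a^2)$.

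(b) Let $\alpha_1\ge\dots\ge\alpha_a$ and $\beta_1\ge\dots\ge\beta_b$ be the singular values of $A$ and $B$. Put $\zeta=10^{-3}$ and fix $y\in\{25\zeta,26\zeta,\dots,974\zeta\}$. Set
$$x=1-y-2\zeta,\qquad i=\lfloor xa\rfloor,\qquad j=\lfloor yb\rfloor,\qquad j'=\lfloor(y+\zeta)b\rfloor .$$

We claim that, for some $\epsilon>0$, w.h.p. all subspaces $U\subset\mathbb R^a$ and $V\subset\mathbb R^b$ of dimensions $i-k$ and $j$ satisfy
$$\max_{t\le3}\|P_U\xi_tP_V\|\ge\epsilon\sqrt p. \tag{A.4}$$
The rank-$l$ projections on $\mathbb R^a$ have an $\epsilon$-net in spectral norm of size at most $(K/\epsilon)^{l(a-l)}$ (Szarek, 1982). If (A.4) fails and $\max_t\|\xi_t\|\le K\sqrt p$, then for some pair of net points the $3(i-k)j$ Gaussian entries involved have Euclidean norm at most $K\epsilon p$. By (A.2) and a union bound, this has probability at most $K^{a^2}\epsilon^{N}$, where
$$N=3ij-i(a-i)-j(b-j)+O(a)=a^2\{xy-2\zeta(x+4y)\}+O(a).$$
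Since $xy>0.02$, we have $N\ge0.01a^2$ for large $a$. A small $\epsilon$ proves the claim.

Apply (A.4) with $V$ the span of the first $j$ right singular vectors of $B$. Take $U$ inside the span of the first $i$ right singular vectors of $A$ and orthogonal to $\mathcal R$. Then $P_UX_t=P_U\xi_t$. Since $\|\tilde Y_t\|\le\sqrt b$, we get $\alpha_i\beta_j\le K$.

Next express $\tilde Y_t$ in the left singular bases of $A$ and $B$, and delete its first $i$ rows and first $j'$ columns. By (3.1), the three remaining blocks have total squared Frobenius norm at least
$$ab-ib-j'(a+1)\ge\zeta ab-b.$$
Each block has norm at most $\sqrt b$. It is also the sum of a matrix of rank at most $k$ and a matrix of norm at most $K\alpha_i\beta_{j'}\sqrt p$. Hence
$$\zeta ab-b\le3kb+Kap\,\alpha_i^2\beta_{j'}^2,$$
which gives $\alpha_i\beta_{j'}\ge K^{-1}$.

Thus $\beta_j\le K\beta_{j'}$. Multiplying over the 950 values of $y$ gives $\beta_{\lfloor b/40\rfloor}\le K\beta_{\lfloor39b/40\rfloor}$. The result follows because $\beta_{b/2}=1$ and $b/40+1\le m/4$ for large $m$. ∎

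**Lemma A.4.** *W.h.p., $D_3$ is good.*

*Proof.* We use the following observation twice. Let $M\succeq0$, and suppose that its compression to a subspace $\mathcal L$ has at most $m/4$ eigenvalues below $K^{-1}$. Let $\mathcal B\subset\mathcal L$ be spanned by the $\lfloor m/4\rfloor$ lowest eigenvectors of that compression. Suppose $\|\Xi\|\le K\sqrt p$ and $\|\Xi v\|\ge\epsilon\sqrt p\|v\|$ on $\mathcal B$. Then, for a larger $K$,
$$M\succeq K^{-1}I\quad\text{on }\mathcal L\cap\ker\Xi. \tag{A.5}$$
Indeed, write $x\in\mathcal L\cap\ker\Xi$ as $v+w$ with $v\in\mathcal B$ and $w\perp\mathcal B$. From $\Xi v=-\Xi w$ we get $\|v\|\le K\|w\|$, while $x^\top Mx\ge K^{-1}\|w\|^2$.

*The weight $D_0$.* Take $M=Q$, $\mathcal L=\mathbb R^{8m}$ and $\Xi=N^\top\xi_1$. Here $N$ is an orthonormal basis of the nonrandom space $\mathrm{span}(e_{4m+1},\dots,e_{5m})\cap\mathcal R^\perp$. The matrix $\Xi$ has at least $m-k$ rows and is independent of $Q$, so Lemma A.1 gives the required bound on $\mathcal B$. Also $\Xi=N^\top X_1$ vanishes on $J_1$. By Lemma A.3, (A.5) and (A.1),
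$$K^{-1}P_{J'}\preceq D_0\preceq KI,$$
where $J'$ has codimension at most $m/4$ in $J_1$.

*The weight $H_0$.* Take $M=\Phi(D_0)$ and $\mathcal L=\ker X_1[10m,8m]^\top$, and put $J''=J_1\cap\mathcal C^\perp$. Almost surely $\dim\mathcal L=2m$ and $\dim J''\ge3m-k$. Both spaces are functions of $X_1$. By Lemma A.1, w.h.p.
$$\|P_{J''}\xi_2^\top u\|\ge\epsilon\sqrt p\,\|u\|\qquad\text{for all }u\in\mathcal L .$$
The vectors $u\in\mathcal L$ with $P_{J''}\xi_2^\top u\in J'$ form a subspace of codimension at most $m/4$ in $\mathcal L$. For these vectors,
$$u^\top Mu\ge(Kp)^{-1}\|P_{J'\cap J''}X_2^\top u\|^2=(Kp)^{-1}\|P_{J''}\xi_2^\top u\|^2\ge K^{-1}\epsilon^2\|u\|^2 .$$
So the eigenvalue condition of the observation holds.

Both $M$ and $\mathcal L$ depend only on the first $8m$ columns of the data. Take $\Xi=N^\top\xi_1^\top$, where now $N$ is an orthonormal basis of $\mathrm{span}(e_{8m+1},\dots,e_{9m})\cap\mathcal C^\perp$. This matrix is independent of $(M,\mathcal L)$, and $J_2\subset\mathcal L\cap\ker\Xi$. Lemma A.1 and (A.5) give $M\succeq K^{-1}I$ on $J_2$. Also $M\preceq KI$ on $\mathcal R^\perp$, because $D_0\preceq KI$. By (A.1), $H_0$ is good on $J_2$.

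*The remaining weights.* If $H$ is good on $J$, then
$$\Psi(H)\succeq(Kp)^{-1}\sum_{t\le3}\xi_t^\top P_{J\cap\mathcal R^\perp}\xi_t,\qquad \Psi(H)\preceq KI\ \text{ on }\mathcal C^\perp .$$
The analogous statements hold for $\Phi$. The space $J_2$ has dimension $m$ and depends only on $X_1$. The terms $t=2,3$ therefore give a Gaussian matrix with at least $2(m-k)$ rows and $m$ columns. By Lemma A.1 and (A.1), $D_1$ is good on $\mathbb R^m$.

The last four steps of (3.2) involve only nonrandom subspaces. Their Gaussian matrices have at least $3(m-k)$, $3(2m-k)$, $3(4m-k)$ and $3(8m-k)$ rows, and $2m$, $4m$, $8m$ and $q$ columns, respectively. The same argument applies to each. ∎

### A.3 The Trimmed Weights

Define $S(U)$ and $\xi(U)$ by stacking, as for $Y(U)$. The next two lemmas also hold with rows and columns interchanged.

**Lemma A.5.** *There is $\epsilon>0$ such that w.h.p., for all $\Pi\in\mathcal P(\theta_1)$ and all $U$ of matching size,*
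$$g(\Pi,U):=p^{-1/2}\|\Pi\,\xi(U)P_{\mathcal C^\perp}\|_F\ge\epsilon\|U\|_F .$$

*Proof.* Fix $j\le k$ and $\epsilon\le1/2$. On the event $\max_t\|\xi_t\|\le K\sqrt p$, the function $g$ is $K$-Lipschitz in $U$. For $\|U\|_F=1$ it is also $K$-Lipschitz in $\Pi$. Take an $\epsilon$-net inside $\mathcal P(\theta_1)$, whose size does not depend on $p$.

Suppose the inequality fails at some $U_0$ with $\|U_0\|_F=1$. Then for some net point $\Pi$, we have $g(\Pi,U)\le K\epsilon$ whenever $\|U-U_0\|_F\le\epsilon$. By homogeneity, the set
$$\mathcal U=\{U:\ \|U\|_F\ge1/(2\epsilon),\ g(\Pi,U)\le K\}$$
contains a unit ball of $\mathbb R^{pj}$. We bound its expected volume.

Fix $U$. In an orthonormal basis of $\mathcal C^\perp$, the $q-c$ columns of $\Pi\xi(U)$ are independent Gaussian vectors with covariance $\Pi(I_n\otimes U^\top U)\Pi$. By Markov's inequality, (A.2), and (A.3) with $f(x)=\log(1+x)$,
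$$P\{g(\Pi,U)\le K\}\le e^{K^2p/2}\det(I_j+U^\top U)^{-\theta_1(q-c)/2}.$$
Since $\theta_1>\gamma$, there is $\eta>0$ with $\theta_1(q-c)\ge p+j+1+\eta p$ for large $p$. Also $\det(I+U^\top U)\ge\|U\|_F^2$. Hence
$$\mathbb E\,\mathrm{vol}(\mathcal U)\le K^p(2\epsilon)^{\eta p}\int\det(I_j+U^\top U)^{-(p+j+1)/2}\,dU .$$
The integral is the matrix-$t$ normalizing constant
$$\pi^{pj/2}\prod_{i=0}^{j-1}\frac{\Gamma((j+1-i)/2)}{\Gamma((p+j+1-i)/2)}\le\frac{K\pi^{pj/2}}{\Gamma(p/2+1)^j}.$$
By Stirling's formula, this is at most $K^p$ times the volume $\pi^{pj/2}/\Gamma(pj/2+1)$ of the unit ball. So $\mathcal U$ contains a unit ball with probability at most $K^p(2\epsilon)^{\eta p}$. Choose $\epsilon$ small and sum over the net and over $j$. ∎

**Lemma A.6.** *W.h.p. the following holds for every good column weight used in (3.3). The matrix $\hat H$ is good. Moreover,*
$$\hat H\succeq K^{-1}UU^\top/\|U\|_F^2 \tag{A.6}$$
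*for every $U\ne0$ such that $\|\Pi S(U)\|_F\le\sqrt p\,\|U\|_F$ for some $\Pi\in\mathcal P(\theta_1)$.*

*Proof.* The set $\mathcal P(\theta_1)$ is compact and contains $I_n$. Lemma A.5 and goodness of the weight give $M_\Pi\succeq K^{-1}I$, so $H_\Pi\preceq KI$.

If $\|\Pi S(U)\|_F\le\sqrt p\|U\|_F$, the quadratic form in (3.3) is at most $K\|U\|_F^2$. By (A.1), $M_\Pi^{-1}\succeq\mathrm{vec}(U)\mathrm{vec}(U)^\top/(K\|U\|_F^2)$. Applying $\mathrm{trs}_p$ gives (A.6) with $H_\Pi$ in place of $\hat H$.

The same bound on the quadratic form holds for every $\Pi$ on the subspace of matrices $U$ with columns in $\mathcal R^\perp$. Hence $H_\Pi\succeq K^{-1}P_{\mathcal R^\perp}$, and every element of $\mathrm{conv}\{H_\Pi\}$ is good.

It remains to show that the optimal value in (3.4) is at least $K^{-1}$. This is immediate if $r=0$. Otherwise we use the argument of Kiefer and Wolfowitz (1960). Let $O$ be an orthonormal basis of $\mathcal R$, and let $H^*$ maximize $\det(O^\top HO)$ over the convex hull. The first-order condition is
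$$\mathrm{tr}\{(O^\top H^*O)^{-1}O^\top H_\Pi O\}\le r\quad\text{for all }\Pi .$$
Thus $P_{\mathcal R}H_\Pi P_{\mathcal R}\preceq rP_{\mathcal R}H^*P_{\mathcal R}$. Using $(x+y)^\top H(x+y)\le2x^\top Hx+2y^\top Hy$ twice, together with goodness, we obtain
$$H_\Pi\preceq2rP_{\mathcal R}H^*P_{\mathcal R}+KP_{\mathcal R^\perp}\preceq4rH^*+KP_{\mathcal R^\perp}\preceq KH^*. \qquad ∎$$

This proof also applies to any nonempty finite subset of $\mathcal P(\theta_1)$. Below we use (A.6) only when $\Pi S(U)=0$. A net point within $h$ of such a $\Pi$ still meets the hypothesis of (A.6), which justifies Remark 3.2.

**Proof of Theorem 3.1.** By Lemmas A.4 and A.6, w.h.p. $\hat H$ is good. By the transposed Lemma A.6, so is $\hat D$. Hence, for a constant $\tau_0$, the noise parts of $(T_1,\dots,T_n)$ and $(T_1^\top,\dots,T_n^\top)$ have norm at most $\sqrt{\tau_0p}$. Their signal parts have ranks at most $r$ and $c$. Weyl's inequality proves (a).

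For (b), $n-\nu(F)$ exceeds $\gamma$ and is a fraction with denominator at most $k$. It therefore exceeds $\theta_1$. Apply Lemma A.2 with $\vartheta=n-\theta_1$, and let $\mathbf G$ be the $nr\times c$ matrix that stacks the $G_t$. Then $\Pi=I-\mathbf G\mathbf G^\top$ is an orthogonal projection, and
$$\mathrm{trs}_r(\Pi)=nI_r-\sum_tG_tG_t^\top\succeq\theta_1I_r .$$

Take $U=\tilde R(\tilde R^\top\tilde R)^{-1}A_0^\top$. Then $U^\top\tilde R=A_0$, so $S(U)=\mathbf GB_0^{-1}\tilde C^\top$ and $\Pi S(U)=0$. Also $\|U\|_F\le\|A_0\|_F/\sigma_{\min}(\tilde R)$. By (A.6),
$$\tilde R^\top\hat H\tilde R\succeq\frac{\sigma_{\min}^2(A_0)}{K\|A_0\|_F^2}\,\sigma_{\min}^2(\tilde R)\,I_r .$$
The same argument for $F^\top$ bounds $\tilde C^\top\hat D\tilde C$ below by a constant multiple of $\sigma_{\min}^2(\tilde C)I_c$.

By (C2), the $r$th and $c$th singular values of the two signal parts are therefore at least $\epsilon_F\lambda$, for a constant $\epsilon_F>0$. If $\lambda^2\ge9\tau p/\epsilon_F^2$, Weyl's inequality gives $\hat r\ge r$ and $\hat c\ge c$. ∎

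**Proof of Theorem 3.3.** Let $u\in\mathcal R$ be a unit vector. The $n\times q$ matrix $S(u)$ has rank at most $c$. The projection $\Pi$ onto the orthogonal complement of its column space has trace at least $n-c>\theta_1$, so $\Pi\in\mathcal P(\theta_1)$. By (A.6), $\hat H\succeq K^{-1}uu^\top$.

Averaging over an orthonormal basis of $\mathcal R$ and using goodness gives $K^{-1}I\preceq\hat H\preceq KI$. The same holds for $\hat D$. Returning to the original coordinates proves the first claim, and Weyl's inequality proves the second. ∎

### A.4 The Lower Bound

The construction makes the noise small along $r_1$ unknown row directions and lets the factors restore part of the missing variance.

**Lemma A.7.** *Let $G_t$ and $G_t'$ be fixed matrices of sizes $r_1\times c_1$ and $r_1\times c_2$, where $c_2\ge0$. Suppose that*
$$\sum_tG_t^\top G_t=I,\qquad nI-\sum_tG_tG_t^\top\preceq\theta I .$$
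*Let $\rho=\rho_p\in(0,1)$ satisfy $\limsup\rho^2\theta<\gamma$. Let $W$ be uniform among $p\times r_1$ matrices with orthonormal columns, and let $V$ be a $(q-c_2)\times c_1$ standard Gaussian matrix, with $W,V,Z$ independent. Let $\mathbb Q$ be the law of*
$$Y_t=\sqrt\rho\,W\,(G_tV^\top,\ G_t')+(I-\rho WW^\top)^{1/2}Z_t,\qquad t\le n,$$
*and let $\mathbb P_0$ be the law of $(Z_t)_{t\le n}$. Then $\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2=O(1)$.*

*Proof.* Stack the $Y_t$ into an $np\times q$ matrix. Put $\mathbf W=I_n\otimes W$ and $\Pi=I-\mathbf G\mathbf G^\top$, where $\mathbf G$ stacks the $G_t$. Given $W$, the columns are independent. The first $q-c_2$ have law $N(0,I-\rho\mathbf W\Pi\mathbf W^\top)$. Each remaining column has law $N(\sqrt\rho\,\mathbf W\mu,I-\rho\mathbf W\mathbf W^\top)$ for a fixed vector $\mu$.

Let $\ell_W$ be the likelihood ratio given $W$. The second moment is the average of $\mathbb E_0(\ell_W\ell_{W'})$ over independent copies $W,W'$, and this expectation factors over columns. Put $\Theta=W^\top W'$.

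For orthogonal projections $P,P'$, the likelihood ratios of $N(0,I-\rho P)$ and $N(0,I-\rho P')$ have inner product $\det(I-\rho^2PP')^{-1/2}$ under $N(0,I)$. For each of the first $q-c_2$ columns, this determinant is at least
$$\det\{I-\rho^2\Pi(I_n\otimes\Theta\Theta^\top)\Pi\}\ge\det(I-\rho^2\Theta\Theta^\top)^{\theta}\ge\det(I-\Theta\Theta^\top)^{\rho^2\theta}.$$
Here we used (A.3) with $f(x)=\log(1-\rho^2x)\le0$, and then $1-\rho^2x\ge(1-x)^{\rho^2}$.

For a remaining column $y$, the likelihood ratio is
$$(1-\rho)^{-nr_1/2}\,e^{\|\mu\|^2/2}\exp\Big\{-\frac{\|\sqrt\rho\,\mathbf W^\top y-\mu\|^2}{2(1-\rho)}\Big\}.$$
By (A.2), the corresponding inner product is at most $e^{\|\mu\|^2}$ times its value at $\mu=0$. It is thus at most $e^{\|\mu\|^2}\det(I-\Theta\Theta^\top)^{-n/2}$. Altogether,
$$\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2\le O(1)\;\mathbb E\det(I-\Theta\Theta^\top)^{-(\rho^2\theta q+nc_2)/2}.$$

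The matrix $\Theta$ is distributed as an $r_1\times r_1$ corner of a Haar orthogonal matrix. Its density on $\{\|\Theta\|<1\}$ is proportional to $\det(I-\Theta\Theta^\top)^{(p-2r_1-1)/2}$. By dominated convergence,
$$\mathcal I(s):=\int_{\|\Theta\|<1}\det(I-\Theta\Theta^\top)^{s/2}\,d\Theta\sim(2\pi/s)^{r_1^2/2}\qquad(s\to\infty).$$
The last expectation equals $\mathcal I(p-2r_1-1-\rho^2\theta q-nc_2)/\mathcal I(p-2r_1-1)$. It is bounded because $\limsup\rho^2\theta q/p<1$. ∎

**Proof of Theorem 3.2.** A fixed change of bases in $\mathbb R^r$ and $\mathbb R^c$ can be absorbed into $R$ and $C$. It changes $\lambda$ by a bounded factor.

(a) By symmetry, assume $n<\gamma+\nu$, where $\nu=\nu(F)$. Let $V_0$ attain the maximum in (2.2). Put $c_1=\dim V_0$, $r_1=\dim F(V_0)$, $c_2=c-c_1$ and $r_2=r-r_1$. In bases adapted to $V_0$ and $F(V_0)$,
$$F_t=\begin{pmatrix}G_t&G_t'\\0&F_t'\end{pmatrix},$$
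where the $r_1\times c_1$ path $G$ satisfies (C2) and $\nu(G)=c_1/r_1=\nu$.

By Lemma A.2, for any $\eta>0$ we may choose the bases so that $\sum_tG_t^\top G_t=I$ and $\sum_tG_tG_t^\top\preceq(\nu+\eta)I$. The latter sum has trace $\nu r_1$, so its eigenvalues are at least $\nu-r_1\eta$. Fix $\eta$ such that $\theta=n-\nu+r_1\eta<\gamma$. Lemma A.7 then applies to every sequence $\rho_p\in(0,1)$.

Draw $W$ and $V$ as in that lemma, with $p-r_2$ in place of $p$. Put $h=\sqrt{\rho/(1-\rho)}$ and
$$R=\mathrm{diag}(\sqrt\rho\,W,\ hI_{r_2}),\quad C=\mathrm{diag}(V,\ I_{c_2}),\quad \Sigma_1=\mathrm{diag}(I-\rho WW^\top,\ I_{r_2}),\quad \Sigma_2=I .$$
With prior probability tending to one, $\sigma_{\min}(V)\ge\sqrt q/2$, and then $\lambda\ge h$. Taking $\rho_p$ close enough to 1 makes the strength exceed $\Lambda_p$.

Compare this mixture with the model $Y_t=\mathrm{diag}(0,hF_t')+Z_t$. That model has at most $r_2<r$ row factors and at most $c_2<c$ column factors. Under it, the event $\mathcal A=\{\hat r\ge r\text{ or }\hat c\ge c\}$ has vanishing probability, because the estimator is conservative.

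In both models the last $r_2$ rows have the same law and are independent of the other rows. The other rows have laws $\mathbb Q$ and $\mathbb P_0$, respectively. By Lemma A.7 and the Cauchy–Schwarz inequality, $\mathcal A$ also has vanishing probability under the mixture. Hence there are deterministic choices of $(W,V)$ with $\sigma_{\min}(V)\ge\sqrt q/2$ along which $P(\mathcal A)\to0$.

(b), (c) Use the same construction with $r_2=c_2=0$ and constant $\rho$. Now $\lambda\ge h\sqrt q/2$.

For (b), note that (3.5) implies, for every subspace $V_0$,
$$\dim V_0=\sum_t\|G_tP_{V_0}\|_F^2\le\sum_t\|P_{G(V_0)}G_t\|_F^2=(c/r)\dim G(V_0).$$
So every balanced path satisfies
$$\nu(F)=c/r,\qquad \nu(F^\top)=r/c. \tag{A.7}$$
By symmetry, assume $n=\gamma+c/r$. In the bases of (3.5), Lemma A.7 applies with $\theta=\gamma$ and any constant $\rho<1$. So $h$ can be any positive constant.

For (c), choose bases with $\sum_tG_t^\top G_t=I$. Take $\theta=n$ and a constant $\rho$ with $\rho^2<\min(1,\gamma/n)$. ∎

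**Proof of Corollary 3.1.** Let $n_0=\max\{\gamma+c/r,\gamma^{-1}+r/c\}$, so that $n_0\le n^*(F)$. If $n<n_0$, then (i) fails by Theorem 3.2(a).

If $n\ge n_0$, then $(n-c/r)(n-r/c)\ge1$, which is equivalent to $r^2+c^2-nrc\le0$. Under this condition, Theorem 1.2 of Derksen and Makam (2021) states that the maximum likelihood estimator in the real, centered $r\times c$ matrix normal model exists for Lebesgue-almost every sample $(F_1,\dots,F_n)$. After rescaling, its likelihood equations are (3.5).

Almost every $F$ is therefore balanced, and $n^*(F)=n_0$ by (A.7). If $n=n_0$, then (i) fails by Theorem 3.2(b). If $n>n_0$, then (i) holds by Theorem 3.1 with $\tau=\tau_0$. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* 81.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

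Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118.

Chen, W. and Lam, C. (2024). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. *Ann. Statist.* 52.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5. arXiv:2007.10206.

Donoho, D., Gavish, M. and Romanov, E. (2023). ScreeNOT: exact MSE-optimal singular value thresholding in correlated noise. *Ann. Statist.* 51.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

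Gao, Z. and Tsay, R. S. (2023). A two-way transformed factor model for matrix-variate time series. *Econometrics and Statistics* 27.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69.

Han, Y., Chen, R. and Zhang, C.-H. (2022). Rank determination in tensor factor model. *Electron. J. Stat.* 16.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.

King, A. D. (1994). Moduli of representations of finite dimensional algebras. *Quart. J. Math.* 45.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Landa, B., Strino, F., Parisi, F., Li, R. and Kluger, Y. (2026). Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

Landa, B., Zhang, T. T. C. K. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* 4.

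Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65.

Sung, B. and Hoff, P. D. (2025). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463.

Szarek, S. J. (1982). Nets of Grassmann manifold and orthogonal group. In *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Xia, Q. (2025). Determining the number of factors in two-way factor model of high-dimensional matrix-variate time series: a white-noise based method for serial correlation models. arXiv:2501.13614.

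Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.
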